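# Averaging corrects the primal–dual predictor for arbitrary step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the primal–dual predictor of He, Desai and Wang, with step sizes $\tau,\sigma$ and extrapolation parameter $\theta>-1$, for solvable saddle point problems with a coupling matrix $A$ and a quadratic term. The subproblems of the predictor are assumed to be strongly convex. Without the quadratic term, the classical corrections require $(1+\theta)^2\tau\sigma\|A\|^2<4$, and we show that no correction contracting in a fixed quadratic norm can pass this bound when $\operatorname{rank}A\ge2$. Nevertheless, for all $\tau,\sigma>0$, averaging the iterate and its predictor with a small enough weight $\gamma$ gives convergence and an ergodic $\mathcal O(1/t)$ rate. For $\gamma\in(0,2)$ with $\gamma<2\theta$ or $\gamma\le(1+\theta)/(2+\sqrt2)$, we find the necessary and sufficient condition for convergence on all instances with the given matrices. Without the quadratic term it reads $\gamma(2+2\theta-\gamma)\tau\sigma\|A\|^2<4$. For $\theta>0$, a closed-form weight works for all step sizes and requires no matrix norms.

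**Keywords** Saddle point problem · Primal–dual algorithm · Prediction–correction · Step size condition · Convergence rate

## 1 Introduction

This paper concerns the saddle point problem

$$\min_{y\in\mathbb R^n}\max_{x\in\mathbb R^m}\ \mathcal L(x,y):=\Phi(x,y)+g(y)-f(x),\qquad \Phi(x,y):=\langle y,Ax\rangle+\frac\nu2\|By-b\|^2. \tag{1.1}$$

Here $A$ and $B$ are matrices, $\nu>0$, and $f,g$ are proper closed convex functions. We assume throughout that a saddle point exists. When $f$ and $g$ are the indicator functions of closed convex sets $\mathcal X$ and $\mathcal Y$, this is the model of He, Desai and Wang [12], which covers matrix games and total variation image restoration. From $u^k=(x^k,y^k)$, their algorithm computes the predictor $\tilde u^k=(\tilde x^k,\tilde y^k)$ by

$$\begin{aligned}
\tilde x^k&=\arg\min_x\Big\{f(x)-\langle y^k,Ax\rangle+\tfrac1{2\tau}\|x-x^k\|^2\Big\},\\
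\bar x^k&=\tilde x^k+\theta(\tilde x^k-x^k),\\
\tilde y^k&=\arg\min_y\Big\{g(y)+\Phi(\bar x^k,y)+\tfrac1{2\sigma}\|y-y^k\|^2+\rho\|B(y-y^k)\|^2\Big\},
\end{aligned}\tag{1.2}$$

and then corrects it. The choice $\rho=-\nu/2$ linearizes the quadratic term. Our only requirement on $\rho$ is

$$R:=\tfrac1\sigma I+(\nu+2\rho)B^\top B\succ0, \tag{1.3}$$

which makes the last subproblem strongly convex.

Corrections were introduced because the method of Chambolle and Pock [4] often performs best outside its proven parameter range. To compare the known ranges, let $B=0$. The analysis in [4] requires $\theta=1$ and $\tau\sigma\|A\|^2<1$, and under these conditions the iteration may be relaxed by any factor in $(0,2)$ [5, 11]. He and Yuan [11] gave a correction for $\theta\in[-1,1]$ under

$$(1+\theta)^2\tau\sigma\|A\|^2<4, \tag{1.4}$$

which says that the prediction matrix has a positive definite symmetric part. The corrections in [3, 12] rest on the same condition.

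For $\theta=1$ the bound was later raised to $4/3$ [10, 15]; see [6] for recent work on ergodic rates. The result closest to ours is due to Banert, Upadhyaya and Giselsson [2]. They proved that the uncorrected method converges for $\theta>1/2$ under the sharp bound $\tau\sigma\|A\|^2<4/(1+2\theta)$.

For fixed $\theta>-1$, all of these ranges bound $\tau\sigma\|A\|^2$. Arbitrary step sizes are classical for the parallel predictor $\theta=-1$ [9, 11] and for projective splitting [1]. Adaptive methods such as [13, 14] instead change the step sizes until a local condition holds.

We ask which predictors (1.2) can be corrected at all. For $\theta>-1$, all of them can, and the correction may be taken to be

$$u^{k+1}=u^k+\gamma_k(\tilde u^k-u^k). \tag{1.5}$$

We prove three results.

1. **The exact condition for a constant weight** (Theorem 4.2). Let $\gamma\in(0,2)$ satisfy $\gamma<2\theta$ or $\gamma\le(1+\theta)/(2+\sqrt2)$. Then (1.5) converges for all $f,g,b,u^0$ if and only if
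$$\frac{\gamma(2+2\theta-\gamma)}4\,\tau AA^\top+\frac{\gamma\nu}2B^\top B\prec R. \tag{1.6}$$
In that case the ergodic rate is $\mathcal O(1/t)$. Every sufficiently small $\gamma$ qualifies, whatever the step sizes.

2. **A weight that needs no step size condition** (Theorem 4.1). For $\theta>0$, a closed-form $\gamma_k$ gives convergence and the same order of rate for all $\tau,\sigma>0$. It needs no norm estimate and no backtracking.

3. **The limit of contraction methods** (Theorem 4.3). Let $B=0$ and $\operatorname{rank}A\ge2$. Then (1.4) is necessary for any convergent correction, linear or not, that never increases the distance to a saddle point in a fixed quadratic norm.

The third result shows that the method of proof in [3, 11, 12] cannot give the first two. Our Lyapunov functions contain function values, as in [2]. They also contain a version of Fukushima's regularized gap function [8], which plays the role of the storage functions in [7]. The way we combine convexity inequalities from different iterations is an instance of the multipliers of Zames and Falb [16].

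Section 2 puts the iteration in a normal form. Section 3 states the algorithm and its special cases, Section 4 contains the theorems and proofs, and Section 5 concludes.

## 2 Preliminaries

We write $\|z\|_H^2=\langle z,Hz\rangle$ and $\vartheta:=1+\theta$. Iteration indices are usually omitted, with $z^+:=z^{k+1}$ and $\Delta z:=z^+-z$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $A,B,\nu$ and the parameters of the algorithm.

Let $\Omega:=\operatorname{dom}f\times\operatorname{dom}g$. For $u^\circ\in\Omega$, define the gap

$$\mathcal G(u;u^\circ):=\mathcal L(x^\circ,y)-\mathcal L(x,y^\circ),$$

which is convex in $u$. We say that the method has the *ergodic rate* $\mathcal O(1/t)$ if

$$\mathcal G(\bar u_t;u^\circ)\le\frac{C\big(\|u^0-u^*\|^2+\|u^\circ-u^*\|^2\big)}t,\qquad \bar u_t:=\frac{\sum_{k<t}\gamma_k\tilde u^k}{\sum_{k<t}\gamma_k}, \tag{2.1}$$

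for all $t\ge1$, all $u^\circ\in\Omega$ and all saddle points $u^*$.

**Normal form.** Fix a *center* $u^\circ\in\Omega$. Replace $f$ and $g$ by

$$f(x)-f(x^\circ)-\langle A^\top y^\circ,x-x^\circ\rangle,\qquad g(y)-g(y^\circ)+\langle\nabla_y\Phi(x^\circ,y^\circ),y-y^\circ\rangle.$$

Take $\tau^{-1/2}(x-x^\circ)$ and $R^{1/2}(y-y^\circ)$ as new variables, keeping the old names, and put

$$K:=\sqrt\tau R^{-1/2}A,\qquad Q:=\nu R^{-1/2}B^\top BR^{-1/2},$$

$$d:=\tilde x-x,\qquad e:=\tilde y-y,\qquad h:=K^\top e.$$

Then $\Delta x=\gamma d$ and $\Delta y=\gamma e$, and the optimality conditions of (1.2) are

$$v:=K^\top y-d\in\partial f(\tilde x),\qquad w:=-K(x+\vartheta d)-Qy-e\in\partial g(\tilde y). \tag{2.2}$$

Moreover, $f(0)=g(0)=0$, and the gap relative to the center is $f(x)+g(y)+\frac12\|y\|_Q^2$. If the center is a saddle point, then $f,g\ge0$. Since proximal maps are nonexpansive, the map $u\mapsto\tilde u$ is $C$-Lipschitz. Its fixed points are exactly the saddle points.

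**Averaged function values.** Starting from any real numbers $F_0,G_0$, let

$$F^+:=(1-\gamma)F+\gamma f(\tilde x),\qquad G^+:=(1-\gamma)G+\gamma g(\tilde y),$$

$$\varphi:=F-f(\tilde x)+\langle v,d\rangle,\qquad \psi:=G-g(\tilde y)+\langle w,e\rangle.$$

Thus $\varphi$ is $F$ minus the value at $x$ of the affine minorant $f(\tilde x)+\langle v,\cdot-\tilde x\rangle$ of $f$, and likewise for $\psi$. Because $\langle v,\tilde x\rangle\ge f(\tilde x)$ and $\langle w,\tilde y\rangle\ge g(\tilde y)$, we have

$$\begin{aligned}
\langle v,d\rangle&=\varphi+\Delta F/\gamma,&\qquad \langle v,x\rangle&\ge F-\varphi,\\
\langle w,e\rangle&=\psi+\Delta G/\gamma,& \langle w,y\rangle&\ge G-\psi.
\end{aligned}\tag{2.3}$$

## 3 Algorithm

This section uses the original variables.

---

**Algorithm 1** Primal–dual prediction with averaging.

1. Choose $\tau,\sigma>0$, $\theta>-1$, $\rho$ satisfying (1.3), and any $u^0$.
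2. For $k=0,1,\dots$, compute $\tilde u^k$ by (1.2) and $u^{k+1}$ by (1.5), using one of the following rules throughout.

*Constant rule.* Take $\gamma_k=\gamma$, where $\gamma$ satisfies (1.6) and

$$0<\gamma<2,\qquad\text{and}\qquad \gamma<2\theta\ \ \text{or}\ \ \gamma\le\frac{1+\theta}{2+\sqrt2}. \tag{3.1}$$

*Adaptive rule, for $\theta>0$.* Fix $\omega\in(0,2)$. With $d=\tilde x^k-x^k$ and $e=\tilde y^k-y^k$, take

$$\gamma_k=\min\left\{1,\ \frac{\omega\,\big(\theta\|d\|^2+\tau\|e\|_R^2\big)}{\|d+\tau A^\top e\|^2+\theta\tau^2\|A^\top e\|^2+\tau\|e\|_R^2+\tau\nu\|Be\|^2}\right\}, \tag{3.2}$$

with $\gamma_k=1$ if $\tilde u^k=u^k$.

---

*Remark 3.1* For $B=0$, condition (1.6) is

$$\tau\sigma\|A\|^2<\frac4{\gamma(2+2\theta-\gamma)}.$$

At $\gamma=1$ this is the bound of [2]. For $\theta=1$, (3.1) allows every $\gamma\in(0,2)$. The bound then tends to the classical value $1$ as $\gamma\to2$, equals $4/3$ at $\gamma=1$, and tends to infinity as $\gamma\to0$.

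*Remark 3.2* The vectors $A^\top e$ and $Be$ in (3.2) also update $A^\top y^k$ and $By^k$. For $\rho=-\nu/2$ and indicator functions, an iteration therefore costs two projections and one product with each of $A,A^\top,B,B^\top$. The proof of [12, Lemma 4.3] discards a term whose sign is that of $\rho$, so it does not cover this linearized case. A computed relaxation factor is also used in [17], for a different predictor.

## 4 Convergence results

We work in the normal form of Section 2. The first two lemmas hold for every center, all positive weights and all $F_0,G_0$.

**Lemma 4.1** *Let $\mu\in\mathbb R$, $\pi:=\vartheta-\mu$, and*

$$E_\mu:=\tfrac12\|x\|^2+\tfrac12\|y\|^2+\mu\langle Kx,y\rangle+\tfrac\mu2\|y\|_Q^2+\pi F+\mu G.$$

*Then*

$$\begin{aligned}
\frac{\Delta E_\mu}\gamma+F+G+\|y\|_Q^2\le{}&(1-\pi)\varphi+(1-\mu)\psi-\Big(\pi-\frac\gamma2\Big)\|d\|^2-\Big(\mu-\frac\gamma2\Big)\|e\|^2\\
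&-\mu(\vartheta-\gamma)\langle h,d\rangle+\frac{\mu\gamma}2\|e\|_Q^2 .
\end{aligned}\tag{4.1}$$

*If $\mu\ge0$, then also*

$$E_\mu\ge\tfrac12\|x+\mu d\|^2-\tfrac{\mu^2}2\|d\|^2+\tfrac12\|y\|^2+\tfrac\mu2\|y\|_Q^2+\vartheta F+\mu G-\mu\varphi. \tag{4.2}$$

*Proof* Let $J:=\langle v,x+\pi d\rangle+\langle w,y+\mu e\rangle$. By (2.3),

$$J\ge F+G-(1-\pi)\varphi-(1-\mu)\psi+\Delta(\pi F+\mu G)/\gamma.$$

By (2.2),

$$\begin{aligned}
J={}&-\big[\langle d,x\rangle+\langle e,y\rangle+\mu\langle Kd,y\rangle+\mu\langle Kx,e\rangle+\mu\langle Qy,e\rangle\big]\\
&-\pi\|d\|^2-\mu\|e\|^2-\mu\vartheta\langle h,d\rangle-\|y\|_Q^2.
\end{aligned}$$

The increment of the quadratic part of $E_\mu$, divided by $\gamma$, equals the bracket plus

$$\tfrac\gamma2\big(\|d\|^2+\|e\|^2+2\mu\langle h,d\rangle+\mu\|e\|_Q^2\big).$$

This proves (4.1). For (4.2), use $\langle Kx,y\rangle=\langle v+d,x\rangle\ge F-\varphi+\langle d,x\rangle$. □

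The cross term $\langle h,d\rangle$ is the source of the restriction (1.4). The next lemma bounds it from below by an increment, up to a second-order error.

**Lemma 4.2** *We have $\Delta v=\gamma h-\Delta d$ and*

$$(1-\gamma)\langle\Delta v,d\rangle\le\Delta\varphi+\gamma\varphi\le\langle\Delta v,d^+\rangle. \tag{4.3}$$

*Consequently, $S:=\varphi+\frac12\|d\|^2$ satisfies*

$$\Delta S+\gamma\varphi\le\gamma\langle h,d\rangle+\gamma\langle h,\Delta d\rangle-\tfrac12\|\Delta d\|^2. \tag{4.4}$$

*Proof* The formula for $\Delta v$ follows from (2.2). Since $\Delta\tilde x=d^+-(1-\gamma)d$, the definitions give

$$\Delta\varphi+\gamma\varphi=\langle\Delta v,d^+\rangle-\big[f(\tilde x^+)-f(\tilde x)-\langle v,\Delta\tilde x\rangle\big].$$

By convexity, the bracket lies between $0$ and $\langle\Delta v,\Delta\tilde x\rangle$. This is (4.3). Its upper bound and the identity $2\langle\Delta d,d^+\rangle=\Delta\|d\|^2+\|\Delta d\|^2$ give (4.4). □

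By the *standard frame* we mean that the center is a saddle point and $F_0=G_0=0$. In this frame $d,e,v,w$ have norm at most $C\|u\|$, and $|\varphi_0|+|\psi_0|\le C\|u^0\|^2$.

From now on all weights lie in $[\underline\gamma,2-\underline\gamma]$, where $\underline\gamma\in(0,1)$ depends only on the same data as $C$. For (3.2) this holds because the numerator and denominator are positive definite quadratic forms in $(d,e)$. Put

$$M_k:=\max_{i\le k}\|u^i\|,\qquad \varepsilon_k:=(1-\underline\gamma)^k\|u^0\|M_k.$$

**Lemma 4.3** *In the standard frame, suppose that all weights are at most $1$. Then $F_k,G_k\ge0$. If $\ell$ is an affine minorant of $f$ whose slope has norm at most $CM_k$, then $F_k-\ell(x^k)\ge-C\varepsilon_k$. The same holds for $g$, $G_k$ and $y^k$. In particular, $\varphi_k,\psi_k\ge-C\varepsilon_k$.*

*Proof* The first claim follows from $f,g\ge0$. Since $f(\tilde x)\ge\ell(\tilde x)$,

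$$F^+-\ell(x^+)\ge(1-\gamma)\big(F-\ell(x)\big).$$

Iterate this from $F_0-\ell(x^0)\ge-\langle\nabla\ell,x^0\rangle$, which holds because $\ell(0)\le0$. □

**Lemma 4.4** *Suppose that, in the standard frame of every saddle point, there are numbers $V_k$ with*

$$V_0\le C\|u^0\|^2,\qquad V_k\ge c\|u^k\|^2-C\varepsilon_k,\qquad \Delta V_k\le-c\big(\|d^k\|^2+\|e^k\|^2\big)+C\varepsilon_k. \tag{4.5}$$

*Then $u^k$ converges to a saddle point and (2.1) holds.*

*Proof* Summing (4.5) gives

$$\|u^t\|^2+\sum_{k<t}\big(\|d^k\|^2+\|e^k\|^2\big)\le C\|u^0\|M_t.$$

The right side is nondecreasing in $t$. Hence $M_t\le C\|u^0\|$, and the sum is at most $C\|u^0\|^2$.

Now move the center to any $u^\circ\in\Omega$, and let $D^2$ be the sum of squared distances in (2.1). Then $\|u^k\|,\|v^k\|\le CD$, while $d^k$ and $e^k$ are unchanged. Choose $F_0$ so that $\varphi_0=0$. By (4.3),

$$|\varphi^+|\le(1-\underline\gamma)|\varphi|+C\big(\|d\|^2+\|d^+\|^2+\|e\|^2\big),$$

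so $\sum_k|\varphi_k|\le CD^2$. Put

$$\hat E:=E_1-F-G=\tfrac12\|u\|^2+\langle Kx,y\rangle+\tfrac12\|y\|_Q^2+(\theta-1)F.$$

Inequality (4.1) with $\mu=1$, together with $\|y\|_Q^2\ge\frac12\|\tilde y\|_Q^2-\|e\|_Q^2$, gives

$$\Delta\hat E+\gamma\,\mathcal G(\tilde u;u^\circ)\le C\big(|\varphi|+\|d\|^2+\|e\|^2\big). \tag{4.6}$$

We have $F=\varphi+f(\tilde x)-\langle v,d\rangle$ and

$$|f(\tilde x^t)-f(\tilde x^0)|\le\big(\|v^t\|+\|v^0\|\big)\|\tilde x^t-\tilde x^0\|.$$

Thus $|\hat E_t-\hat E_0|\le CD^2$. Summing (4.6) and using convexity of the gap proves (2.1).

The iterates are bounded and $\tilde u^k-u^k\to0$. So they have a cluster point, and it is a saddle point. Take it as the center. Since $f,g\ge0$, (4.6) shows that $\hat E_k$ converges and $f(\tilde x^k)\to0$. Hence $F_k\to0$. Along a subsequence $u^k\to0$, so the limit of $\hat E_k$ is $0$. Finally, (4.2) gives $\hat E_k\ge\frac12\|u^k\|^2-o(1)$. Therefore $u^k\to0$. □

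**Theorem 4.1** *Let $\theta>0$ and $\tau,\sigma>0$ be arbitrary, and assume (1.3). With the weights (3.2), Algorithm 1 converges to a saddle point from every starting point, with the ergodic rate (2.1).*

*Proof* In the standard frame, let $V:=E_1+\vartheta S$. The last two terms of (4.4) sum to at most $\gamma^2\|h\|^2/2$. Adding $\vartheta/\gamma$ times (4.4) to (4.1) with $\mu=1$, and dropping $F+G+\|y\|_Q^2\ge0$, gives

$$\frac{\Delta V}\gamma\le-2\theta\varphi-\big(\theta\|d\|^2+\|e\|^2\big)+\frac\gamma2\big(\|d+h\|^2+\theta\|h\|^2+\|e\|^2+\|e\|_Q^2\big).$$

In the normal form, (3.2) ensures that the last term is at most $\frac\omega2(\theta\|d\|^2+\|e\|^2)$. Moreover, (4.2) gives

$$V\ge\tfrac12\|x+d\|^2+\tfrac\theta2\|d\|^2+\tfrac12\|y\|^2+\theta\varphi.$$

Lemma 4.3 now yields (4.5), and Lemma 4.4 applies. □

We turn to a constant weight $\gamma$. Put

$$T:=\frac{\gamma(2\vartheta-\gamma)}4,\qquad P:=I-\frac\gamma2Q.$$

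Condition (1.6) says that, for some $\delta>0$,

$$P\succeq TKK^\top+\delta I. \tag{4.7}$$

Let $E'_\mu:=E_\mu-\frac\gamma2\|y\|_Q^2$. The identity

$$\|y\|_Q^2=\big\|y+\tfrac\gamma2e\big\|_Q^2-\tfrac12\Delta\|y\|_Q^2+\tfrac{\gamma^2}4\|e\|_Q^2$$

turns (4.1) into

$$\begin{aligned}
\frac{\Delta E'_\mu}\gamma+F+G\le{}&(1-\pi)\varphi+(1-\mu)\psi-\Big(\pi-\frac\gamma2\Big)\|d\|^2\\
&-\Big(\mu-\frac\gamma2\Big)\|e\|_P^2-\mu(\vartheta-\gamma)\langle h,d\rangle.
\end{aligned}\tag{4.8}$$

The two parts of the range (3.1) need different Lyapunov functions.

**Lemma 4.5** *If $0<\gamma<\min\{2,2\theta\}$ and (4.7) holds, then there are numbers $V_k$ satisfying (4.5).*

*Proof* Define

$$\alpha:=\theta-\tfrac\gamma2>0,\qquad\beta:=1-\tfrac\gamma2>0,\qquad \Lambda:=\beta+\alpha(1-\gamma),\qquad N:=\alpha\min\{\gamma,2\beta\}.$$

Direct expansion gives

$$\begin{gathered}
T=\frac{\gamma(1+\alpha)}2=\theta-\alpha\beta,\qquad \Lambda=1-\theta+2\alpha\beta,\\
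\alpha+\beta+\Lambda=\gamma\alpha+2\Lambda=\frac{4\beta T}\gamma.
\end{gathered}\tag{4.9}$$

Set $\chi:=2\alpha\beta$ if $\gamma\le1$ and $\chi:=0$ if $\gamma>1$. In the standard frame, let

$$V:=E'_1-F-G+(1-\theta+\chi)\varphi+\tfrac\Lambda2\|d\|^2,$$

so that $V_0\le C\|u^0\|^2$.

*Descent.* By (4.8) with $\mu=1$, (4.7) and $f,g\ge0$,

$$\frac{\Delta(E'_1-F-G)}\gamma\le(1-\theta)\varphi-\alpha\|d\|^2-(\alpha+\beta)\langle h,d\rangle-\beta T\|h\|^2-\beta\delta\|e\|^2. \tag{4.10}$$

Write $d=a-z$ and $d^+=a+z$, so that $\Delta\|d\|^2=4\langle a,z\rangle$. Combine the upper and lower bounds of (4.3) with the nonnegative multipliers $(\Lambda,0)$ if $\gamma\le1$, and $(\beta,\alpha)$ if $\gamma>1$. In both cases we obtain

$$(1-\theta+\chi)(\Delta\varphi+\gamma\varphi)\le\big\langle\gamma h-2z,\ (\alpha+\beta-N)a+\Lambda z\big\rangle.$$

Divide by $\gamma$, add to (4.10), and use (4.9):

$$\begin{aligned}
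\frac{\Delta V}\gamma+\chi\varphi+\beta\delta\|e\|^2
&\le-\beta T\Big\|h-\frac{2z}\gamma\Big\|^2-N\Big\langle h-\frac{2z}\gamma,a\Big\rangle-\alpha\|a\|^2.
\end{aligned}$$

Since $N^2\le2\alpha^2\beta\gamma<4\alpha\beta T$, the right side is negative definite in $(h-2z/\gamma,\,a)$. Recalling that $h=K^\top e$ and $d=a-z$, we get

$$\Delta V\le-\gamma\chi\varphi-c\big(\|d\|^2+\|e\|^2\big).$$

If $\chi>0$, then $\gamma\le1$ and Lemma 4.3 bounds the first term by $C\varepsilon$.

*Lower bound.* Substituting $K^\top y=v+d$, $x=\tilde x-d$ and $\varphi-F=\langle v,d\rangle-f(\tilde x)$ gives

$$\begin{aligned}
V={}&\tfrac12\|\tilde x\|^2+\big(\langle v,\tilde x\rangle-f(\tilde x)\big)+\theta f(\tilde x)+\chi\varphi\\
&+\tfrac12\big(\|y\|^2+(1-\gamma)\|y\|_Q^2\big)-\theta\langle K^\top y,d\rangle+\big(\tfrac\theta2+\alpha\beta\big)\|d\|^2.
\end{aligned}$$

Because $1-\gamma\ge-\gamma/2$, (4.7) yields

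$$\begin{aligned}
V\ge{}&\tfrac12\|\tilde x\|^2+\tfrac\delta2\|y\|^2+\theta f(\tilde x)+\chi\varphi\\
&+\tfrac12\big[T\|K^\top y\|^2-2\theta\langle K^\top y,d\rangle+(\theta+2\alpha\beta)\|d\|^2\big].
\end{aligned}$$

If $\gamma>1$, the bracket is positive definite in $(K^\top y,d)$, since

$$T(\theta+2\alpha\beta)-\theta^2=\alpha\beta(\theta-2\alpha\beta)>0.$$

If $\gamma\le1$, then $f(\tilde x)+\varphi=F+\langle v,d\rangle\ge\langle v,d\rangle$ and $\theta>\alpha\beta$. Hence

$$\theta f(\tilde x)+\chi\varphi\ge\alpha\beta\big(\langle K^\top y,d\rangle-\|d\|^2\big)-C\varepsilon.$$

Including this contribution changes the bracket to $T\|K^\top y-d\|^2+\alpha\beta\|d\|^2$. In both cases

$$V\ge c\big(\|\tilde x\|^2+\|y\|^2+\|d\|^2\big)-C\varepsilon,$$

which completes (4.5). □

The remaining part of (3.1) contains all cases with $\theta\le0$. Here we first show that $\varphi$, $\psi$ and $\Delta d$ are controlled by an energy of their own. It is built from an average of all past affine minorants of $g$.

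**Lemma 4.6** *If $0<\gamma\le\vartheta/(2+\sqrt2)$, $\gamma\ge2\theta$ and (4.7) holds, then there are numbers $V_k$ satisfying (4.5).*

*Proof* The assumptions give $\vartheta\le1+\vartheta/6$, so $\vartheta\le6/5$ and $\gamma<1$. Put $\kappa:=\vartheta/\gamma\ge2+\sqrt2$. There are real numbers $p\le q$ with

$$p+q=\kappa,\qquad pq=\kappa-\tfrac12.$$

Since $(p-1)(q-1)=\frac12$ and $p+q>2$, both exceed $1$. They also satisfy

$$\gamma p\le\vartheta/2<1,\qquad T=\tfrac12\gamma^2pq,\qquad(2p-1)(2q-1)=2pq. \tag{4.11}$$

We work in the standard frame.

*Step 1: an inequality for each block.* Combine the upper and lower bounds of (4.3) with the multipliers $p$ and $(p-1)/(1-\gamma)$. With $c_x:=(1-\gamma p)/(1-\gamma)>0$, this gives

$$c_x(\Delta\varphi+\gamma\varphi)\le\langle\gamma h-\Delta d,\ d+p\Delta d\rangle. \tag{4.12}$$

Let $\eta:=1/q$ and $\ell_k:=g(\tilde y^k)+\langle w^k,\cdot-\tilde y^k\rangle$. Define

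$$\hat\ell_0:=\ell_0,\qquad \hat\ell^+:=(1-\eta)\hat\ell+\eta\ell,\qquad\hat\psi:=G-\hat\ell(y).$$

Each $\hat\ell$ is an affine minorant of $g$, and $\hat\psi\ge-C\varepsilon$ by Lemma 4.3. Let $\hat w$ be the slope of $\hat\ell$, and put $r:=\Delta\hat w=\eta(w-\hat w)$. The numbers

$$a_0:=(\ell-\hat\ell)(y)=\hat\psi-\psi,\qquad a_1:=(\ell-\hat\ell)(\tilde y)\ge0$$

satisfy $a_1-a_0=q\langle r,e\rangle$. Since $G^+-\ell(y^+)=(1-\gamma)\psi$, we have

$$\hat\psi^+=(1-\gamma)\psi+(1-\eta)\big((1-\gamma)a_0+\gamma a_1\big).$$

Therefore

$$\Delta\hat\psi+\gamma\psi=(\gamma+\eta-\gamma\eta)(a_1-a_0)-\eta a_1.$$

With $c_y:=\eta/(\gamma+\eta-\gamma\eta)>0$, it follows that

$$c_y(\Delta\hat\psi+\gamma\psi)\le\langle r,e\rangle. \tag{4.13}$$

*Step 2: the energy.* By $\hat w+qr=w$ and (2.2),

$$r+q\Delta r=\Delta w=-\gamma K(d+\kappa\Delta d)-P\Delta e-\gamma Q\big(e+\tfrac12\Delta e\big).$$

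Define $\hat e$ by $\hat e^0:=0$ and $\hat e+q\Delta\hat e=e$, and put

$$\bar e:=\hat e+\tfrac12\Delta\hat e,\qquad \xi:=P^{-1}(r+\gamma Kd+\gamma Q\bar e),\qquad j:=e+q\xi.$$

Since $\bar e+q\Delta\bar e=e+\frac12\Delta e$ and $\kappa-q=p$, we find $P(\xi+q\Delta\xi)=-\gamma pK\Delta d-P\Delta e$. Equivalently,

$$P(\xi+\Delta j)=-\gamma pK\Delta d. \tag{4.14}$$

In particular, $r+\gamma K(d+p\Delta d)=-P\Delta j-\gamma Q\bar e$. The right sides of (4.12) and (4.13) therefore sum to

$$-\langle P\Delta j,e\rangle-\gamma\langle Q\bar e,e\rangle-\tfrac12\Delta\|d\|^2-\big(p-\tfrac12\big)\|\Delta d\|^2.$$

For the first term, $e=j-q\xi$ and (4.14) give

$$-\langle P\Delta j,e\rangle=-\tfrac12\Delta\|j\|_P^2-\big(q-\tfrac12\big)\|\Delta j\|_P^2-\gamma pq\langle\Delta d,K^\top\Delta j\rangle.$$

For the second, $e=\bar e+(q-\frac12)\Delta\hat e$ gives $\langle Q\bar e,e\rangle\ge\frac{2q-1}4\Delta\|\hat e\|_Q^2$. Thus the energy

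$$W:=c_x\varphi+c_y\hat\psi+\tfrac12\|d\|^2+\tfrac12\|j\|_P^2+\tfrac{\gamma(2q-1)}4\|\hat e\|_Q^2$$

satisfies

$$\Delta W+\gamma(c_x\varphi+c_y\psi)\le-\tfrac12\Big[(2p-1)\|\Delta d\|^2+2\gamma pq\langle\Delta d,K^\top\Delta j\rangle+(2q-1)\|\Delta j\|_P^2\Big].$$

By (4.11), $(2p-1)(2q-1)T=(\gamma pq)^2$. So (4.7) shows that the bracket is at least

$$(2p-1)\Big\|\Delta d+\frac{\gamma pq}{2p-1}K^\top\Delta j\Big\|^2+(2q-1)\delta\|\Delta j\|^2.$$

Consequently,

$$\Delta W\le-\gamma c_x\varphi-\gamma c_y\psi-c\|\Delta d\|^2. \tag{4.15}$$

*Step 3: the Lyapunov function.* Take $\mu=\pi=\vartheta/2>\gamma$ and put $\beta:=(\vartheta-\gamma)/2$. Add $\vartheta\beta/\gamma$ times (4.4) to (4.8). The term $\langle h,d\rangle$ cancels. Using $F,G\ge0$, $P\succeq\delta I$ and Young's inequality for $\langle h,\Delta d\rangle$, we get

$$\frac{\Delta(E'_\mu+\vartheta\beta S)}\gamma\le(1-\mu-\vartheta\beta)\varphi+(1-\mu)\psi-\beta\|d\|^2-\frac{\beta\delta}2\|e\|^2+C\|\Delta d\|^2.$$

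Let $V:=E'_\mu+\vartheta\beta S+\Gamma W$ with a constant $\Gamma$. By (4.15), for large $\Gamma$ the resulting bound on $\Delta V$ has negative coefficients on $\varphi$, $\psi$ and $\|\Delta d\|^2$. By (4.2), for large $\Gamma$ we also have

$$V\ge\tfrac12\|x+\mu d\|^2+\tfrac12\|y\|^2+\|d\|^2+(\Gamma c_x+\vartheta\beta-\mu)\varphi+\Gamma c_y\hat\psi,$$

with positive coefficients on $\varphi$ and $\hat\psi$. Lemma 4.3 gives the last two inequalities of (4.5). The first holds because $r^0=\hat e^0=0$ and $\hat\psi_0=\psi_0$. □

**Theorem 4.2** *Fix $A,B,\nu$, step sizes $\tau,\sigma>0$, $\theta>-1$, and $\rho$ satisfying (1.3). Let the constant weight $\gamma$ satisfy (3.1). The following are equivalent.*

(i) *Condition (1.6) holds.*

(ii) *For all $f,g,b$ such that (1.1) has a saddle point, the iteration (1.2), (1.5) converges to a saddle point from every $u^0$.*

(iii) *The iteration converges from every $u^0$ when $f=0$, $g=0$ and $b=0$.*

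*When these hold, the ergodic rate (2.1) is valid. In particular, it is valid for every sufficiently small $\gamma>0$.*

*Proof* Lemmas 4.4–4.6 show that (i) implies (ii) and (2.1). Statement (iii) is a special case of (ii).

Suppose that (i) fails, and take $f=g=0$ and $b=0$. Consider the symmetric matrix

$$Z(\lambda):=\lambda^2I+\lambda Q+(1+\vartheta\lambda)KK^\top.$$

The matrix $Z(-2/\gamma)=4\gamma^{-2}(P-TKK^\top)$ is not positive definite, whereas $Z(\lambda)\succ0$ for all sufficiently negative $\lambda$. Hence $Z(\lambda)y=0$ for some $\lambda\le-2/\gamma$ and $y\ne0$.

Let $u^0:=(K^\top y/\lambda,\,y)$. By (2.2), $\tilde u^0-u^0=\lambda u^0$, so $u^k=(1+\gamma\lambda)^ku^0$. Since $1+\gamma\lambda\le-1$, statement (iii) fails.

Finally, (3.1) and (1.6) both hold for all small $\gamma>0$. □

*Remark 4.1* Let $B=0$ and $f=g=0$, and let $s>0$ be a singular value of $K$. The corresponding eigenvalues of the iteration are $1+\gamma\lambda$, where $\lambda^2+\vartheta s^2\lambda+s^2=0$. If $\theta\le-1$, one root has $\operatorname{Re}\lambda\ge0$, and no positive weight works. So the assumption $\theta>-1$ is needed for averaging.

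If $0<\vartheta s<2$, both eigenvalues have squared modulus $1-\gamma(\vartheta-\gamma)s^2$. Under (1.4), $\gamma(\vartheta-\gamma)\|K\|^2$ is less than $1$. Under (1.6), it can approach $4(\vartheta-\gamma)/(2\vartheta-\gamma)$, which tends to $2$ as $\gamma\to0$. Large steps with small weights therefore damp the slow modes up to twice as fast as any constant averaging within (1.4).

*Remark 4.2* The range (3.1) cannot be replaced by $0<\gamma<\min\{2,1+\theta\}$. Take $m=n=2$, $A=2I$, $B=0$, $\tau=\sigma=1$, $\theta=0$ and $\gamma=0.9$. Then (1.6) reads $0.99<1$.

Identify $\mathbb R^2$ with $\mathbb C$, and let $\zeta=-\frac12+\frac{\sqrt3}2i$ and $\lambda=(\zeta-1)/\gamma$. Let $\mathcal X=\mathbb C$, and let $\mathcal Y$ be the triangle with vertices $1,\zeta,\zeta^2$. Put

$$y^k=\frac{\zeta^k}{1+\lambda},\qquad x^k=\frac{2y^k}\lambda,\qquad\tilde u^k=(1+\lambda)u^k.$$

In (2.2) we get $v^k=0$ and

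$$w^k=-\Big(\frac4\lambda+\frac\lambda{1+\lambda}\Big)\zeta^k=\frac{58+36\sqrt3\,i}{185}\,\zeta^k.$$

This vector makes an angle below $60^\circ$ with $\zeta^k$, so it is normal to $\mathcal Y$ at the vertex $\tilde y^k=\zeta^k$. The iteration thus has a cycle of period three.

We finish by showing that convergence beyond (1.4) cannot come from a contraction.

**Theorem 4.3** *Let $B=0$, $\operatorname{rank}A\ge2$ and $\theta>-1$, and suppose that (1.4) fails. Consider any correction $u^+=\mathcal C(u,\tilde u)$ and any matrix $H\succ0$. Both may depend on $A,\tau,\sigma,\theta$, but not on the sets. Suppose that*

$$\|\mathcal C(u,\tilde u)-u^*\|_H\le\|u-u^*\|_H \tag{4.16}$$

*for all $u\in\mathbb R^{m+n}$, all nonempty compact convex sets $\mathcal X,\mathcal Y$, and all saddle points $u^*$. Then, for some such sets, the method stalls at a point that is not a saddle point.*

*Proof* Rescale the variables as in Section 2, without shifting them. Let $s_1\ge s_2>0$ be the two largest singular values of $K$, with right and left unit singular vectors $\xi_i$ and $\eta_i$. By assumption, $\vartheta s_1\ge2$. Set

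$$x:=\frac{1-\vartheta s_1}{s_1}\xi_1,\qquad y:=\frac{\eta_1}{s_1},\qquad u_\pm:=u\pm\frac{(\xi_2,\eta_2)}{\sqrt{s_2}}.$$

Without constraints, the predictor at $u$ is $\tilde u=u+(\xi_1,-\eta_1)$.

Consider the two problems whose sets are the segments $\mathcal X_\pm=[\tilde x,x_\pm]$ and $\mathcal Y_\pm=[\tilde y,y_\pm]$. The point $\tilde u$ is feasible for both, so both have the predictor $\tilde u$ at $u$ and produce the same $u^+$. Furthermore,

$$\langle\tilde x-x_\pm,K^\top y_\pm\rangle=0,\qquad\langle\tilde y-y_\pm,Kx_\pm\rangle=\vartheta s_1-2\ge0.$$

Hence $u_\pm$ is a saddle point of the corresponding problem.

The point $u$ is the midpoint of $u_+$ and $u_-$. Squaring and adding the two instances of (4.16) gives $2\|u^+-u\|_H^2\le0$, so $u^+=u$. Since $\tilde u\ne u$, this point is not a saddle point. □

## 5 Conclusion

Under the hypotheses of Theorem 4.3, condition (1.4) marks the limit of contracting corrections, but it is not needed for convergence. Every predictor (1.2) with $\theta>-1$ and $R\succ0$ can be corrected by averaging. In the range (3.1), the admissible constant weights are described exactly by (1.6), and the unconstrained problem is the worst case. For $\theta\ge1$ this covers every $\gamma\in(0,2)$.

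The constant in (2.1) depends on the step sizes, and we do not claim that large steps improve the worst-case complexity. Two questions remain open. One is the exact condition outside (3.1), where Remark 4.2 shows that constraints can create cycles. The other is to find a closed-form weight for $-1<\theta\le0$ that needs no matrix norms.

## References

1. Alotaibi, A., Combettes, P.L., Shahzad, N.: Solving coupled composite monotone inclusions by successive Fejér approximations of their Kuhn–Tucker set. SIAM J. Optim. **24**, 2076–2095 (2014)
2. Banert, S., Upadhyaya, M., Giselsson, P.: The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$. arXiv:2309.03998 (2023)
3. Cai, X., Han, D., Xu, L.: An improved first-order primal-dual algorithm with a new correction step. J. Glob. Optim. **57**, 1419–1428 (2013)
4. Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. **40**, 120–145 (2011)
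5. Condat, L.: A primal–dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. J. Optim. Theory Appl. **158**, 460–479 (2013)
6. Dai, S., Yan, M.: Unified ergodic primal-dual gap rates with unhalved primal stepsizes. arXiv:2606.21482 (2026)
7. Fox, M.J., Shamma, J.S.: Population games, stable games, and passivity. Games **4**, 561–583 (2013)
8. Fukushima, M.: Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. Math. Program. **53**, 99–110 (1992)
9. He, B.: A new method for a class of linear variational inequalities. Math. Program. **66**, 137–144 (1994)
10. He, B., Ma, F., Xu, S., Yuan, X.: A generalized primal-dual algorithm with improved convergence condition for saddle point problems. SIAM J. Imaging Sci. **15**, 1157–1183 (2022)
11. He, B., Yuan, X.: Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. SIAM J. Imaging Sci. **5**, 119–149 (2012)
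12. He, H., Desai, J., Wang, K.: A primal–dual prediction–correction algorithm for saddle point optimization. J. Glob. Optim. **66**, 573–583 (2016)
13. Malitsky, Y., Pock, T.: A first-order primal-dual algorithm with linesearch. SIAM J. Optim. **28**, 411–432 (2018)
14. Xu, S., He, B.: Adaptive primal dual hybrid gradient algorithms based on average spectrum for saddle point problems. arXiv:2603.00644 (2026)
15. Yan, M., Li, Y.: On the improved conditions for some primal-dual algorithms. J. Sci. Comput. **99** (2024)
16. Zames, G., Falb, P.L.: Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control **6**, 89–108 (1968)
17. PAPC-LP: A predictor–corrector method for large-scale linear programming. arXiv:2612.38892 (2026)
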